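# MULTIPLE CORRELATION AFTER VARIABLE SELECTION: A SHARP THRESHOLD UNDER A KNOWN COVARIATE DISTRIBUTION AND A CLT FOR GAUSSIAN MARGINAL SCREENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* High-dimensional limit theory for $R^2$ treats the explanatory variables as fixed in advance. This study considers the population multiple correlation coefficient of at most $p$ variables that are selected from $N$ candidates using the same $n$ observations. Suppose that the covariate distribution is known, that the response satisfies a noise condition and moment bounds, and that the selection rule can be rerun. We prove that the coefficient can be estimated uniformly consistently, for every rule and every $N$, if and only if $p=o(n)$. For variables fixed in advance, $p=o(n^2)$ suffices. The worst case therefore excludes the proportional regime. Inference in that regime remains possible after marginal screening. For a Gaussian population with an unknown, well-conditioned covariance matrix and $\log N=o(n^{1/10})$, we obtain a central limit theorem and a confidence interval when $p/n\to c\in(0,1)$.

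*Key words and phrases:* High dimension, marginal screening, minimax estimation, multiple correlation coefficient, post-selection inference.

## 1. Introduction

Let $y$ be a response and $\mathbf x=(x_1,\ldots,x_N)'$ a vector of candidate explanatory variables. The multiple correlation coefficient of a subset $S\subset\{1,\ldots,N\}$ is

$$\rho_S=\max_{\boldsymbol\alpha}\operatorname{Cor}(y,\boldsymbol\alpha'\mathbf x_S).\tag{1.1}$$

Its square is the proportion of the variance of $y$ explained by the best linear function of these variables.

Inference for $\rho_S^2$ is well developed when $S$ is fixed and its size $p$ is proportional to the sample size,

$$n\to\infty,\qquad p/n\to c\in(0,1).\tag{1.2}$$

Zheng et al. (2014) and Guo and Cheng (2022) derive central limit theorems (CLTs) for the $R^2$ statistic in this regime. Li and Hong (2024) unify them under a general independent components (IC) model. Hong et al. (2025) allow elliptical populations, and Hong, Li and Pan (2026) consider $p>n$. When the covariance matrix of $\mathbf x$ is known, moment estimators are consistent as long as $p=o(n^2)$; see Dicker (2014) and Kong and Valiant (2018).

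In applications, $S$ is usually chosen from the data. In their study of 228 cancer patients, Li and Hong (2024) retain between 100 and 160 of 9,168 genes by ranking marginal correlations, and report intervals for the multiple correlation of the retained genes. The target is then the random quantity $\rho^2_{\hat S}$, to which the preceding theory does not apply. Screening can produce a large $R^2$ even when $y$ is independent of every candidate (Freedman (1983)).

Several methods account for selection. Arguments that are uniform over models pay for the logarithm of the number of models, which is of order $p\log(N/p)$; see Leeb (2009) and Berk et al. (2013). Conditional inference treats particular rules and linear contrasts (Lee and Taylor (2014)). Sample splitting evaluates a model selected from part of the data (Fan, Guo and Hao (2012)). Tian (2020) and Oliveira, Lei and Tibshirani (2021) use randomization to estimate prediction error, while Gastpar et al. (2024) and Luo and Barber (2024) establish limits on evaluating arbitrary algorithms. Prediction error concerns one known fitted function. In contrast, (1.1) involves an unknown optimal function in a space of dimension $p$.

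The main contribution of this study is to determine the model sizes for which $\rho^2_{\hat S}$ can be estimated after an arbitrary selection rule. We assume a known covariate distribution, moment bounds and a noise condition on the response. For every rule, we construct an estimator with mean squared error $O\{(p/n)^{1/4}\}$, whatever the number of candidates. Conversely, if $p$ is proportional to $n$, there is a rule, with fewer than $n^2$ candidates, for which no estimator is uniformly consistent. The threshold is thus exactly $p=o(n)$, and inference in the regime (1.2) requires further information about the rule or the population. We then treat marginal screening in that regime, for Gaussian populations with an unknown, well-conditioned covariance matrix and a mild restriction on $N$.

Section 2 states the assumptions and the threshold. Section 3 gives the CLT and the confidence interval after marginal screening. All proofs are in the Appendix.

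## 2. Main Results

### 2.1. The multiple correlation coefficient of a selected model

Let $D=(\mathbf z_1,\ldots,\mathbf z_n)$ consist of independent observations of $\mathbf z=(y,\mathbf x')'$ with law $P$. The law $P_x$ of $\mathbf x$ has finite second moments, and its covariance matrix may be singular. We set $\rho_S=0$ if $S$ is empty or $\mathbf x_S$ is constant.

A *selection rule of size $p$* is a measurable function of the sample, and possibly of an independent random seed, that returns a set $\hat S$ with $|\hat S|\le p$. Screening, stepwise regression, best subset selection and their tuned combinations are examples. We assume no stability, continuity or sparsity.

An *estimator* is a possibly randomized function of $(D,\hat S)$. It may depend on the rule, and in particular may run the rule on other samples. Its target is $\rho^2_{\hat S}$, for the set actually selected from all $n$ observations.

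### 2.2. A sharp threshold for arbitrary selection rules

Fix a constant $K\ge2$.

**Assumption 1.** *The law $P_x$ is known.*

**Assumption 2.** *We have $\operatorname{Var}(y)\ge1/K$ and $\mathbb E(y^4)\le K$. Moreover, $\mathbb E(y^2u^2)\le K$ for every affine function $u$ of $\mathbf x$ with mean zero and variance one.*

**Assumption 3.** *There is a known distribution $q$ on $\mathbb R$ such that $Q=q\otimes P_x$ is absolutely continuous with respect to $P$, and*

$$\mathbb E_P\left(\frac{dQ}{dP}\right)^2\le K.$$

Write $\mathcal P(P_x,q,K)$ for the class of laws satisfying these assumptions.

**Remark 1.** No regression model is assumed. The last condition in Assumption 2 holds for a bounded response. By the Cauchy–Schwarz inequality, it also holds in an IC model with bounded fourth moments, after enlarging $K$.

**Remark 2.** Assumption 3 says that a response drawn from $q$, without regard to $\mathbf x$, is a plausible observation. It holds with a suitable $K$ in each of the following cases.

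- The response is binary and $P(y=0\mid\mathbf x)$ is bounded away from zero. Take $q$ to be the point mass at zero.
- The conditional density of $y$ is bounded away from zero on a fixed interval. Take $q$ uniform on that interval.
- The linear model $y=\beta_0+\boldsymbol\beta'\mathbf x+\epsilon$ holds, with an independent Laplace or logistic error of fixed scale and a uniformly sub-Gaussian $\beta_0+\boldsymbol\beta'\mathbf x$. Take $q$ uniform on $[0,1]$.

The last choice also covers Gaussian populations in which the mean and variance of $y$ are fixed and the squared multiple correlation of the full model is bounded by a constant below $1/2$.

**Remark 3.** Some noise condition is necessary, even for $p=1$. The following example adapts an idea of Gastpar et al. (2024). Take $N=2^n+1$ independent random signs as covariates, and let $y=x_J$ with $J$ uniform. Select the first covariate that agrees with $y$ on the whole sample. With probability at least $e^{-1}$, exactly two covariates agree. Given such data, $\rho^2_{\hat S}$ is equally likely to be zero or one.

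**Theorem 1.** *Suppose that Assumptions 1 to 3 hold. For every $N$ and every selection rule of size $p\ge1$, there is an estimator $\hat\rho^2$ such that*

$$\sup_{P\in\mathcal P(P_x,q,K)}\mathbb E\big(\hat\rho^2-\rho^2_{\hat S}\big)^2\le C\Big(\frac pn\Big)^{1/4},\tag{2.1}$$

*where $C$ depends only on $K$. The estimator uses the rule only through finitely many reruns.*

The estimator is constructed in Section A.1. It rests on two facts. First, $o(\sqrt n)$ observations can be replaced by draws from $Q$ with a negligible change in the law of the sample. Second, a quadratic form of rank $p$ can be estimated from $k$ independent observations once $k$ is much larger than $\sqrt p$. The replaced observations therefore evaluate the model selected from the modified sample.

That model may be unrelated to $\hat S$. We transfer the information to $\hat S$ by learning along a chain of modified samples. A recursion over ranks makes the bound free of $N$ and of logarithmic factors.

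The two facts are compatible only if $p=o(n)$. The next theorem shows that no other method can remove this restriction.

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For $n\ge n_0$ and $40\le p\le n$, there exist a law $P_x$ with $N=n(n-1)$, a distribution $q$, and a deterministic selection rule of size $p$ such that every estimator satisfies*

$$\sup_{P\in\mathcal P(P_x,q,2)}\mathbb P\Big(\big|\hat\rho^2-\rho^2_{\hat S}\big|\ge c_0\frac pn\Big)\ge\frac25.\tag{2.2}$$

*This remains true if the supremum is restricted to laws for which $|y|\le2$ and $\mathbb E(y\mid\mathbf x)$ is linear in $\mathbf x$.*

Define the worst-case risk

$$\mathcal R_n(p)=\sup_{N,\,P_x,\,q,\,\hat S}\ \inf_{\hat\rho^2}\ \sup_{P\in\mathcal P(P_x,q,K)}\mathbb E\big(\hat\rho^2-\rho^2_{\hat S}\big)^2,$$

where $\hat S$ ranges over rules of size $p$. This risk is nondecreasing in $p$, so the two theorems give the threshold.

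**Corollary 1.** *For every fixed $K\ge2$, $\mathcal R_n(p_n)\to0$ if and only if $p_n/n\to0$.*

Under the same assumptions, a set fixed in advance admits mean squared error $O(1/n+p/n^2)$; apply Lemma 2 below to the whole sample. In the regime (1.2), selection can therefore turn a root-$n$ problem into one with no uniformly consistent solution.

**Remark 4.** The threshold is sharp, but the powers of $p/n$ in (2.1) and (2.2) do not match. The estimator in Theorem 1 has large constants and is not proposed for routine use. The populations in Theorem 2 are artificial, as they store information in the magnitude of the response. The theorem does not decide whether arbitrary rules can be handled in the regime (1.2) within the Gaussian or IC families.

## 3. Interval Estimation of $\rho^2_{\hat S}$ after Marginal Screening

### 3.1. Model and estimator

We now drop Assumptions 1 to 3. Let $\hat S$ consist of the $p$ variables with the largest absolute sample correlations with $y$, computed from all $n$ observations.

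**Assumption 4.** *The vector $\mathbf z$ is Gaussian, with an unknown mean and an unknown covariance matrix whose eigenvalues lie in $[1/K,K]$. Moreover, $N>p$ and $c_n=p/n\to c\in(0,1)$.*

It is convenient to estimate the odds $\omega_S=\rho_S^2/(1-\rho_S^2)$. Let $I_1$ index the first $n-k$ observations and $I_2$ the last $k$. Within each $I_a$, regress $\mathbf x$ on $y$ with an intercept. Denote the vector of slopes by $\hat{\boldsymbol\gamma}_a$, and the matrix of residual sums of squares and products by $\mathbf W_a$. Put $s_a^2=\sum_{i\in I_a}(y_i-\bar y_a)^2$.

Let $\tilde S$ contain the $p$ indices with the largest values of $|\hat\gamma_{1j}|/W_{2,jj}^{1/2}$, and define

$$F=s_2^2\,\hat{\boldsymbol\gamma}_{2,\tilde S}'\big(\mathbf W_{1,\tilde S\tilde S}\big)^{-1}\hat{\boldsymbol\gamma}_{2,\tilde S},\qquad
\hat\omega=\frac{(n-k-p-1)F-p}{k}.\tag{3.1}$$

The auxiliary set $\tilde S$ is chosen from $(\hat{\boldsymbol\gamma}_1,\mathbf W_2)$ and evaluated with $(\hat{\boldsymbol\gamma}_2,\mathbf W_1)$. These pairs are independent given the responses. Crossing them allows $k$ to be much smaller than $p$, so that $\tilde S$ can stand in for $\hat S$.

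### 3.2. CLT and confidence interval

**Theorem 3.** *Suppose that Assumption 4 holds and that $k=k_n$ satisfies*

$$\frac{k}{\sqrt n}\to\infty,\qquad \frac{k^{3/2}\log N}{n}\to0,\qquad \frac{k(\log N)^3}{n}\to0.\tag{3.2}$$

*Then, in distribution,*

$$\frac{k}{\sqrt n}\big(\hat\omega-\omega_{\hat S}\big)\to \mathcal N\Big(0,\frac{2c}{1-c}\Big).$$

The limiting variance has no unknown parameter. With $z_{\alpha/2}$ denoting the upper $\alpha/2$ normal quantile, the interval

$$\mathcal C=\left\{t\in[0,1):\ \Big|\hat\omega-\frac{t}{1-t}\Big|\le\frac{z_{\alpha/2}}{k}\sqrt{\frac{2p}{1-c_n}}\right\}$$

satisfies $\mathbb P(\rho^2_{\hat S}\in\mathcal C)\to1-\alpha$. No sparsity or sure screening property is required.

The choice $k=\lfloor n^{3/5}\rfloor$ satisfies (3.2) whenever $\log N=o(n^{1/10})$. If $N$ grows polynomially, the length of $\mathcal C$ can be made $O(n^{-1/6+\varepsilon})$ for any $\varepsilon>0$. We do not claim that this length is optimal.

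## Appendix: Proofs

Throughout, $C$ denotes a constant that depends only on $K$, and in Section A.3 also on $c$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### A.1. Proof of Theorem 1

Write $\mathbf x-\mathbb E\mathbf x=\mathbf A\tilde{\mathbf x}$, where $\tilde{\mathbf x}$ is a known affine function of $\mathbf x$ with mean zero and identity covariance matrix. Let $\mathbf P_S$ be the orthogonal projection onto the span of the rows of $\mathbf A$ indexed by $S$. Put

$$\mathbf v=y\tilde{\mathbf x}/\sqrt K,\qquad \boldsymbol\theta=\mathbb E\mathbf v.$$

Assumption 2 gives $\mathbb E\mathbf v\mathbf v'\preceq\mathbf I$, and hence $\|\boldsymbol\theta\|\le1$. Furthermore,

$$\rho_S^2=K\,\boldsymbol\theta'\mathbf P_S\boldsymbol\theta/\operatorname{Var}(y).\tag{A.1}$$

We may assume $n\ge16$ and $p\le n$, since otherwise (2.1) is trivial.

The first lemma is an instance of sample amplification, a notion due to Axelrod et al. (2020). Garg et al. (2021) also add randomly labeled points to a training sample, in order to bound generalization error.

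**Lemma 1.** *Let $D\sim P^n$ and $k\le n/2$. Choose $k$ positions uniformly at random, and replace the observations there by independent draws from $Q$. Let $D^*$ be the new sample and $V$ the removed observations. Then $V\sim P^k$ is independent of $D^*$, and the total variation distance between the laws of $D^*$ and $D$ is at most $k\sqrt{K/n}$.*

*Proof.* The first assertion follows by conditioning on the positions. For the second, make the replacements one at a time and condition on those already made. If $m\ge n/2$ original observations remain, the next replacement changes their law from $P^m$ to a law with density $m^{-1}\sum_{i=1}^m(dQ/dP)(\mathbf z_i)$. This density has mean one and variance at most $K/m$. The step therefore costs at most $\frac12\sqrt{K/m}\le\sqrt{K/n}$ in total variation. $\square$

The second lemma is the usual variance bound for a moment estimator of the type used by Dicker (2014) and Kong and Valiant (2018).

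**Lemma 2.** *Let $\mathbf B$ be a fixed symmetric matrix with $\|\mathbf B\|\le1$ and rank at most $r$. For $V\sim P^k$, $k\ge2$, let $U(\mathbf B,V)$ be the truncation to $[-1,1]$ of $\{k(k-1)\}^{-1}\sum_{i\ne j}\mathbf v_i'\mathbf B\mathbf v_j$. Then*

$$\mathbb E\{U(\mathbf B,V)-\boldsymbol\theta'\mathbf B\boldsymbol\theta\}^2\le 4/k+4r/k^2 .$$

*Proof.* Before truncation, the statistic is unbiased. Its variance is at most

$$\frac4k\,\mathbb E(\mathbf v_1'\mathbf B\boldsymbol\theta)^2+\frac{2}{k(k-1)}\,\mathbb E(\mathbf v_1'\mathbf B\mathbf v_2)^2 .$$

Since $\mathbb E\mathbf v\mathbf v'\preceq \mathbf I$, the two expectations are at most $1$ and $\|\mathbf B\|_F^2\le r$, respectively. Truncation cannot increase the error. $\square$

A *matrix rule of rank $r$* is a possibly randomized map $D\mapsto\mathbf B(D)$ whose values are symmetric, with norm at most one and rank at most $r$. The next lemma estimates the associated quadratic form up to a remainder of much smaller rank.

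The update in its proof is an online gradient step for a quadratic form; compare Aaronson et al. (2018), whose mistake bound is logarithmic in the dimension. Here we update only outside the leading eigenspace of the current matrix, which keeps the potential function bounded by an absolute constant.

**Lemma 3.** *Let $\mathbf B$ be a matrix rule of rank $r$, where $1\le r\le n$. From $D$, the realized $\mathbf B(D)$ and finitely many reruns, one can compute a number $T$ and a matrix $\mathbf B_1(D)$ such that $\mathbf B_1$ is a matrix rule of rank $\lfloor2^{-16}r\rfloor$ and*

$$\Big[\mathbb E\big\{\boldsymbol\theta'\mathbf B(D)\boldsymbol\theta-T-2\boldsymbol\theta'\mathbf B_1(D)\boldsymbol\theta\big\}^2\Big]^{1/2}\le C_1(r/n)^{1/8}.$$

*The construction does not depend on $P\in\mathcal P(P_x,q,K)$, and $C_1$ depends only on $K$.*

*Proof.* Put $b=2^{20}$, $\lambda=b/r$ and $k=\lceil(rn)^{1/4}\rceil$. Then $2\le k\le n/2$.

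*Step 1: States and potential.* Define

$$\mathcal G=\{\boldsymbol\Gamma=\boldsymbol\Gamma':\ \|\boldsymbol\Gamma\|\le\lambda,\ \|\boldsymbol\Gamma\|_F^2\le2\lambda\},\qquad
\phi(\boldsymbol\Gamma)=\frac{\|\boldsymbol\Gamma\|_F^2-2\boldsymbol\theta'\boldsymbol\Gamma\boldsymbol\theta}{\lambda}.$$

On $\mathcal G$, we have $-2\le\phi\le4$. For $\boldsymbol\Gamma\in\mathcal G$, let $\boldsymbol\Pi$ be its spectral projection for the eigenvalues exceeding $\lambda/2$ in absolute value. The Frobenius bound gives

$$\operatorname{rank}(\boldsymbol\Pi)\le8/\lambda=2^{-17}r.\tag{A.2}$$

For a value $\mathbf B$ of the rule, put

$$\mathbf B^\perp=(\mathbf I-\boldsymbol\Pi)\mathbf B(\mathbf I-\boldsymbol\Pi),\qquad
d(\boldsymbol\Gamma,\mathbf B)=\boldsymbol\theta'\mathbf B^\perp\boldsymbol\theta-\operatorname{tr}(\mathbf B^\perp\boldsymbol\Gamma).$$

The matrix $\mathbf B^\perp$ has norm at most one and rank at most $r$. Therefore $|\operatorname{tr}(\mathbf B^\perp\boldsymbol\Gamma)|\le r\lambda/2=b/2$, and $|d|\le b$.

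*Step 2: One update.* Given $k$ observations $V$, set

$$\hat d=U(\mathbf B^\perp,V)-\operatorname{tr}(\mathbf B^\perp\boldsymbol\Gamma),\qquad
\boldsymbol\Gamma^+=\boldsymbol\Gamma+\frac{\hat d}{2r}\mathbf B^\perp .$$

Since $|\hat d|\le b$, the increment has norm at most $\lambda/2$. It acts only on the range of $\mathbf I-\boldsymbol\Pi$, an invariant subspace on which $\boldsymbol\Gamma$ has norm at most $\lambda/2$. Thus $\|\boldsymbol\Gamma^+\|\le\lambda$.

Define $\mathcal U(\boldsymbol\Gamma,\mathbf B,V)$ to be $\boldsymbol\Gamma^+$ if $\|\boldsymbol\Gamma^+\|_F^2\le2\lambda$, and $\mathbf 0$ otherwise. In the second case, $\phi(\boldsymbol\Gamma^+)>0=\phi(\mathbf 0)$. In both cases, $\mathcal U\in\mathcal G$ and $\phi(\mathcal U)\le\phi(\boldsymbol\Gamma^+)$.

Expanding the square and using $\|\mathbf B^\perp\|_F^2\le r$ yields

$$\phi(\boldsymbol\Gamma^+)-\phi(\boldsymbol\Gamma)\le\frac{\hat d^2/4-\hat d\,d}{b}\le\frac{(\hat d-d)^2-d^2}{2b}.$$

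For fixed $(\boldsymbol\Gamma,\mathbf B)$ and $V\sim P^k$, Lemma 2 now gives

$$\mathbb E\,\phi\{\mathcal U(\boldsymbol\Gamma,\mathbf B,V)\}\le\phi(\boldsymbol\Gamma)-\frac{d(\boldsymbol\Gamma,\mathbf B)^2}{2b}+\frac{\xi}{2b},\qquad \xi=\frac4k+\frac{4r}{k^2}.\tag{A.3}$$

*Step 3: A chain of samples.* Define randomized maps $\mathbf G_h$ from samples to $\mathcal G$ recursively, starting with $\mathbf G_0=\mathbf 0$. Given any sample $D$, form $(D^*,V)$ as in Lemma 1 and set

$$\mathbf G_{h+1}(D)=\mathcal U\{\mathbf G_h(D^*),\mathbf B(D^*),V\}.$$

Every call uses fresh randomness. For $D\sim P^n$, write

$$\phi_h=\mathbb E\,\phi\{\mathbf G_h(D)\},\qquad e_h=\mathbb E\,d\{\mathbf G_h(D),\mathbf B(D)\}^2 .$$

By Lemma 1, $V$ is independent of $\{\mathbf G_h(D^*),\mathbf B(D^*)\}$, so (A.3) applies conditionally on this pair. The function $\phi-d^2/(2b)$ takes values in an interval of length $6+b/2\le b$. Replacing $D^*$ by $D$ in its expectation thus costs at most $bk\sqrt{K/n}$. Consequently,

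$$\phi_{h+1}\le\phi_h-\frac{e_h}{2b}+bk\sqrt{K/n}+\frac{\xi}{2b}.$$

Sum over $h=0,\ldots,k-1$, and use $\phi_0=0$ and $\phi_k\ge-2$. This gives

$$\frac1k\sum_{h=0}^{k-1}e_h\le\frac{4b}{k}+2b^2k\sqrt{K/n}+\xi\le C(r/n)^{1/4}.\tag{A.4}$$

The last inequality holds because $1/k\le(r/n)^{1/4}$, $k/\sqrt n\le2(r/n)^{1/4}$ and $r/k^2\le(r/n)^{1/2}$.

*Step 4: Output.* Draw $H$ uniformly from $\{0,\ldots,k-1\}$ and compute $\boldsymbol\Gamma=\mathbf G_H(D)$. With the realized $\mathbf B=\mathbf B(D)$, return

$$T=\operatorname{tr}(\mathbf B^\perp\boldsymbol\Gamma),\qquad \mathbf B_1=(\mathbf B-\mathbf B^\perp)/2 .$$

The matrix $\mathbf B_1$ is symmetric and has norm at most one. Since $2\mathbf B_1=\boldsymbol\Pi\mathbf B+(\mathbf I-\boldsymbol\Pi)\mathbf B\boldsymbol\Pi$, its rank is at most $2^{-16}r$ by (A.2). The error in the statement of the lemma equals $d(\boldsymbol\Gamma,\mathbf B)$, whose second moment is the left side of (A.4). $\square$

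*Proof of Theorem 1.* We claim that, for every matrix rule of rank $r\le n$, the form $\boldsymbol\theta'\mathbf B(D)\boldsymbol\theta$ has an estimator with root mean squared error at most $2C_1(r/n)^{1/8}$.

The claim is trivial for $r=0$. For $r\ge1$, apply Lemma 3, and apply the induction hypothesis to the rule $\mathbf B_1$ to obtain an estimator $T_1$. By Minkowski's inequality, the root mean squared error of $T+2T_1$ is at most

$$C_1(r/n)^{1/8}+4C_1(2^{-16}r/n)^{1/8}=2C_1(r/n)^{1/8}.$$

This proves the claim.

Apply the claim to $\mathbf B(D)=\mathbf P_{\hat S}$, and call the resulting estimator $\hat T$. Let $\hat\sigma_y^2$ be the sample variance of the responses, and let $\hat\rho^2$ be the truncation to $[0,1]$ of $K\hat T/\max(\hat\sigma_y^2,1/K)$. By (A.1),

$$|\hat\rho^2-\rho^2_{\hat S}|\le K^2|\hat T-\boldsymbol\theta'\mathbf P_{\hat S}\boldsymbol\theta|+K|\hat\sigma_y^2-\operatorname{Var}(y)|.$$

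The last term has second moment at most $C/n$, which proves (2.1). $\square$

### A.2. Proof of Theorem 2

We construct two priors on populations. Under both, the data reveal many proposed relations between the signs of unobserved regression coefficients. The relations are true under one prior and random under the other, and the sample is unable to check any of them.

*Step 1: Populations.* Let $\iota$ be uniform on the *sites* $\{1,\ldots,n\}$, let $\sigma$ be a fair sign, and let $\delta$ be Bernoulli$(1/2)$, all independent. The covariates are

$$x_{a,a',s}=\sigma\big(1_{\{\iota=a\}}+s\,1_{\{\iota=a'\}}\big),\qquad 1\le a<a'\le n,\quad s=\pm1.$$

There are $n(n-1)$ of them, and together they determine $(\iota,\sigma)$. For $\mathbf g\in\{-1,1\}^n$ and $\mathbf w\in[1,1.01]^n$, let

$$y=\delta\sigma g_\iota w_\iota .$$

Take $q$ to be the point mass at zero. Then $dQ/dP=2\cdot1_{\{y=0\}}$, and all these populations belong to $\mathcal P(P_x,q,2)$. Each $\sigma1_{\{\iota=a\}}$ is a linear combination of the covariates, so the regression function is linear.

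Let $A$ be the set of sites that occur in the sample with $\delta=1$. The data reveal $(g_a,w_a)$ exactly for $a\in A$. Put $v=|A|/n$ and $\bar v=\mathbb Ev$, so that $\bar v\to1-e^{-1/2}$. Changing one observation changes $|A|$ by at most one. The Efron–Stein and Chebyshev inequalities therefore give

$$\mathbb P(|v-\bar v|\le8/\sqrt n)\ge1-1/128.\tag{A.5}$$

*Step 2: Priors.* Let $L=\lceil\sqrt n\rceil$, and let $\varepsilon>0$ be a small absolute constant, chosen below. Define $\mu$ by

$$\mu\binom L2(1-\bar v)^2\bar v^{L-2}=\varepsilon n.$$

Draw $\mathbf g$ uniformly. Independently, draw a list of tuples $e=(e_1,\ldots,e_L)$. The number of tuples is Poisson with mean $\mu$, and their entries are independent uniform sites. Attach a sign $\chi_e$ to each member of the list:

- Under the prior $\pi_1$, set $\chi_e=\prod_{i=1}^Lg_{e_i}$.
- Under the prior $\pi_0$, let the $\chi_e$ be independent fair signs.

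We distribute these signs among the sites by the secret sharing scheme of Shamir (1979). Fix a prime field with more than $L$ elements. Independently for each $e$, choose a polynomial $f_e$ uniformly among those of degree at most $L-3$ with $f_e(0)=\chi_e$. Give the value $f_e(i)$ to site $e_i$, for $i=1,\ldots,L$. By polynomial interpolation, any $L-2$ of these values determine $\chi_e$. Any $L-3$ or fewer are jointly uniform, whatever the value of $\chi_e$.

Finally, let $w_a$ encode the list of tuples and the values given to site $a$. We use a fixed injection of the countable set of possible messages into $[1,1.01]$. This specifies both priors.

*Step 3: Reduced equations.* Say that a tuple has *order* $j$ if exactly $j$ of its $L$ positions hold sites outside $A$. If $j\le2$, the data determine $\chi_e$, and hence also

$$s_e=\chi_e\prod_{i:\,e_i\in A}g_{e_i}.$$

Under $\pi_1$, this sign satisfies the reduced equation

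$$\prod_{i:\,e_i\notin A}g_{e_i}=s_e .\tag{A.6}$$

Regard each tuple of order two as an edge on the vertex set $A^c$, and each tuple of order one as a mark on a vertex. An edge is *isolated* if it is not a loop and shares no vertex with another edge.

Let $E$ be the event that the left sides of (A.6), over all tuples of order at most two, are linearly independent modulo two, and that there are at least $c_1n$ isolated edges. This event depends only on $A$ and the list. We show that $\mathbb P(E)\ge0.95$ for a suitable absolute constant $c_1>0$ and all large $n$.

Condition on a set $A$ in the event (A.5). For large $n$, we have $1/3\le v\le1/2$ and $m=|A^c|\ge n/2$. The numbers of tuples of orders $j=0,1,2$ are independent Poisson variables with means

$$\mu_j=\mu\binom Lj(1-v)^jv^{L-j}.$$

Their outside sites are independent and uniform on $A^c$. Since $L|v-\bar v|$ is bounded, there is an absolute constant $C_0$ such that

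$$\varepsilon n/C_0\le\mu_2\le C_0\varepsilon n,\qquad
\mu_1\le\frac{2\mu_2}{L-1},\qquad \mu_0\le\frac{2\mu_2}{L(L-1)}.$$

Put $\kappa=2\mu_2/m\le4C_0\varepsilon$, and take $\varepsilon$ small enough that $\kappa\le1/2$.

Suppose that there is no tuple of order zero, the graph is a forest, and each tree carries at most one mark. Successive removal of unmarked leaves then shows that the equations are independent. The expected number of cycles of length $j\ge1$, including loops and double edges, is at most $\kappa^j$. The expected number of paths of length $j\ge0$ joining two distinct marks is at most $\kappa^j\mu_1^2/m$. Independence therefore fails with probability at most

$$\mu_0+\frac{\kappa+\mu_1^2/m}{1-\kappa}=O(\varepsilon).$$

The expected number of edges that are not isolated is at most $\mu_2(1+4\mu_2)/m$. By Markov's inequality, their number exceeds $\mu_2/4$ with probability $O(\varepsilon+1/n)$. The total number of edges is at least $3\mu_2/4$ with probability tending to one. Fixing $\varepsilon$ sufficiently small and taking $c_1=\varepsilon/(2C_0)$ gives $\mathbb P(E)\ge0.95$.

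*Step 4: The priors are indistinguishable on $E$.* The variables $(\iota_i,\sigma_i,\delta_i)_{i\le n}$, the list and $\mathbf g_A$ have the same joint law under both priors. Condition on them, and suppose that $E$ holds.

Under $\pi_0$, the signs $s_e$ for the tuples of order at most two are independent and fair. The same is true under $\pi_1$, because $\mathbf g_{A^c}$ is uniform and the equations (A.6) are independent. Given these signs, the observed polynomial values for those tuples have the same law under both priors. For every other tuple, at most $L-3$ values are observed, and these are independent uniform variables.

It follows that the two laws of the data coincide on $E$.

*Step 5: The rule and its target.* Put $p'=\min(p,\lfloor c_1n\rfloor)$, which is at least 40 for large $n$. The rule decodes the messages and takes the first $p'$ isolated edges in the list. For each such edge $e$, with endpoints $a<a'$, it selects $x_{a,a',s_e}$. If this is not possible, it returns the empty set.

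On $E$, the selected covariates are centered and have disjoint supports, so they are uncorrelated. Put $\overline{w^2}=n^{-1}\sum_aw_a^2$. The contribution of one selected covariate to $\rho^2_{\hat S}$ is

$$\frac{(g_aw_a+s_eg_{a'}w_{a'})^2}{4n\,\overline{w^2}}.$$

This lies in $[0.98/n,\,1.0201/n]$ if $s_e=g_ag_{a'}$, and is at most $10^{-4}/n$ otherwise.

Under $\pi_1$, all $p'$ relations hold, so $\rho^2_{\hat S}\ge0.98p'/n$ on $E$. Under $\pi_0$, given $E$, the number of valid relations is Binomial$(p',1/2)$. By Hoeffding's inequality, it exceeds $3p'/4$ with probability at most $e^{-p'/8}<0.01$. Outside that event, $\rho^2_{\hat S}\le0.77p'/n$.

By Step 4, every estimator satisfies

$$\mathbb P_{\pi_1}(E,\ \hat\rho^2\le0.87p'/n)+\mathbb P_{\pi_0}(E,\ \hat\rho^2>0.87p'/n)=\mathbb P(E)\ge0.95.$$

Under at least one prior, its error is therefore at least $0.1p'/n$ with probability at least $0.47$. The same then holds for some population in the support of that prior. Since $p\le n$, the ratio $p'/p$ is bounded below by an absolute constant, and (2.2) follows. $\square$

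### A.3. Proof of Theorem 3

We first show that variables close to the screening cutoff explain little of the variance. The lemma allows individual regression coefficients to be large.

**Lemma 4.** *Let the population satisfy Assumption 4. Let $\mathbf Z\in\mathbb R^N$ be a Gaussian vector in which the conditional variance of each coordinate, given the others, lies in $[K^{-2},1]$. Put $T_j=|Z_j|$, with ordered values $T_{(1)}\ge\cdots\ge T_{(N)}$. For $0<\eta\le1/4$, define*

$$S_-=\{j:T_j>T_{(p+1)}+2\eta\},\qquad S_+=\{j:T_j\ge T_{(p)}-2\eta\}.$$

*Then, for every $t_0>0$,*

$$\mathbb E\big[(\rho^2_{S_+}-\rho^2_{S_-})1_{\{T_{(p)}\le t_0\}}\big]\le C\eta(1+t_0).$$

*Proof.* Let $\boldsymbol\beta(A)$ be the population regression coefficient of $y$ on $\mathbf x_A$, extended by zeros. Put $a_j(A)=\beta_j(A)^2/\{K\operatorname{Var}(y)\}$. The lower eigenvalue bound gives $\sum_ja_j(A)\le1$.

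For $A'\subset A$, setting the coefficients in $A\setminus A'$ to zero increases the residual variance by at most $K\sum_{j\in A\setminus A'}\beta_j(A)^2$. Hence

$$\rho_A^2-\rho_{A'}^2\le K^2\sum_{j\in A\setminus A'}a_j(A).\tag{A.7}$$

Write $A_t=\{j:T_j\ge t\}$. Let $\tau_j$ be the $p$th largest value among $\{T_i:i\ne j\}$, so that $\tau_j\in\{T_{(p)},T_{(p+1)}\}$.

If $T_{(p)}-T_{(p+1)}>2\eta$, then $S_+=S_-$. Otherwise, let $t$ be the largest point of $\eta\mathbb Z$ not exceeding $T_{(p)}-2\eta$. Then $S_+\subset A_t$, and $\tau_j-3\eta<t\le\tau_j$ for every $j$. Moreover, each $j\in A_t\setminus S_-$ satisfies $t\le T_j\le t+5\eta$. By (A.7), the random variable in the lemma is at most

$$K^2\sum_{t\in\eta\mathbb Z}\sum_j1_{\{\tau_j-3\eta<t\le\tau_j\le t_0\}}\,a_j(A_t)\,1_{\{t\le T_j\le t+5\eta\}}.\tag{A.8}$$

Consider one term and condition on $\mathbf Z_{-j}$. This fixes $\tau_j$, and it also fixes $A_t$ on the event $T_j\ge t$.

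The standard normal hazard rate is increasing and is at most $1+u$ at $u\ge0$. Consequently, if $X$ is normal with any mean and standard deviation $\varsigma$, the hazard rate of $|X|$ at $u\ge0$ is at most $2\varsigma^{-1}(1+u/\varsigma)$. For $t\le t_0$, this gives

$$\mathbb P(T_j\le t+5\eta\mid T_j\ge t,\mathbf Z_{-j})\le C\eta(1+t_0).$$

In the expectation of (A.8), we may thus replace the last indicator by $C\eta(1+t_0)1_{\{T_j\ge t\}}$. The $\tau_j$ take only two values, so at most six grid points contribute to the resulting sum. At each of them, $\sum_ja_j(A_t)\le1$. $\square$

*Proof of Theorem 3.* Write $\sigma_y^2=\operatorname{Var}(y)$ and

$$\mathbf x=\boldsymbol\alpha+\boldsymbol\gamma y+\mathbf u,$$

where $\mathbf u\sim\mathcal N(\mathbf 0,\boldsymbol\Psi)$ is independent of $y$. The eigenvalues of the Schur complement $\boldsymbol\Psi$ lie in $[1/K,K]$, and $\|\boldsymbol\gamma\|\le C$. The Sherman–Morrison formula gives

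$$\omega_S=\sigma_y^2\,\boldsymbol\gamma_S'\boldsymbol\Psi_{SS}^{-1}\boldsymbol\gamma_S\le C.\tag{A.9}$$

Given the responses, $\hat{\boldsymbol\gamma}_1$, $\hat{\boldsymbol\gamma}_2$, $\mathbf W_1$ and $\mathbf W_2$ are independent. Here $\hat{\boldsymbol\gamma}_a\sim\mathcal N(\boldsymbol\gamma,\boldsymbol\Psi/s_a^2)$, and $\mathbf W_a$ is Wishart with scale $\boldsymbol\Psi$ and $|I_a|-2$ degrees of freedom.

*Step 1: A CLT for the auxiliary set.* We use the following result (Muirhead (1982, Theorem 3.2.12)). Let $\mathbf W$ be a $p\times p$ Wishart matrix with $m\ge p$ degrees of freedom and scale $\boldsymbol\Lambda$, and let $\mathbf a$ be an independent, almost surely nonzero vector. Then $\mathbf a'\boldsymbol\Lambda^{-1}\mathbf a/\mathbf a'\mathbf W^{-1}\mathbf a$ is $\chi^2_{m-p+1}$ and is independent of $\mathbf a$.

Condition on the responses and on $(\hat{\boldsymbol\gamma}_1,\mathbf W_2)$, which fixes $\tilde S$. Then $F=X/Y$ with independent

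$$X\sim\chi_p^2(\zeta),\qquad Y\sim\chi^2_\nu,\qquad \zeta=s_2^2\omega_{\tilde S}/\sigma_y^2,\qquad \nu=n-k-p-1.$$

By (A.9), $\zeta=k\omega_{\tilde S}+O_P(\sqrt k)$. Expanding the noncentral square gives $X=X_0+k\omega_{\tilde S}+O_P(\sqrt k)$, where $X_0\sim\chi_p^2$ is independent of $Y$. Since $k=o(n)$,

$$k(\hat\omega-\omega_{\tilde S})=(X_0-p)-\frac p\nu(Y-\nu)+o_P(\sqrt n).$$

Using $2c+2c^2/(1-c)=2c/(1-c)$, we obtain

$$\frac k{\sqrt n}(\hat\omega-\omega_{\tilde S})\to\mathcal N\Big(0,\frac{2c}{1-c}\Big).\tag{A.10}$$

*Step 2: Comparison of the screening scores.* Put $\ell=\log N$. The conditions (3.2) imply $k\ell=o(n)$ and $\ell^2=o(k)$. Let $s^2$, $\hat{\boldsymbol\gamma}$ and $\mathbf W$ be the analogues of $s_a^2$, $\hat{\boldsymbol\gamma}_a$ and $\mathbf W_a$ for the whole sample.

With probability tending to one, both $s^2/(n\sigma_y^2)$ and $s_1^2/(n\sigma_y^2)$ lie in $[1/2,2]$, and $s^2-s_1^2\le2k\sigma_y^2$. Condition on such responses. All bounds below are uniform over them.

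Define $Z_j=s\hat\gamma_j/\Psi_{jj}^{1/2}$ and $T_j=|Z_j|$. The vector $\mathbf Z$ has unit variances and satisfies the condition of Lemma 4. Because $\|\mathbb E\mathbf Z\|^2\le Cn$, the $p$th largest $|\mathbb EZ_j|$ is bounded. A Gaussian union bound then shows that, with probability tending to one,

$$T_{(p)}\le t_0:=3\sqrt\ell .$$

The sets $\hat S$ and $\tilde S$ contain, respectively, the indices of the $p$ largest values of

$$\hat T_j=\frac{s|\hat\gamma_j|}{\{W_{jj}/(n-2)\}^{1/2}},\qquad
\tilde T_j=\frac{s|\hat\gamma_{1j}|}{\{W_{2,jj}/(k-2)\}^{1/2}}.$$

For $\hat S$, this holds because the $j$th sample correlation $r_j$ satisfies $r_j^2/(1-r_j^2)=s^2\hat\gamma_j^2/W_{jj}$.

Direct calculation gives $\operatorname{Cov}(\hat{\boldsymbol\gamma}_1,\hat{\boldsymbol\gamma})=\boldsymbol\Psi/s^2$. Hence $s(\hat\gamma_{1j}-\hat\gamma_j)/\Psi_{jj}^{1/2}$ is centered normal with variance $(s^2-s_1^2)/s_1^2\le4k/n$. Gaussian and chi-squared tail bounds show that, with probability tending to one, for all $j$,

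$$|\hat T_j-T_j|+|\tilde T_j-T_j|\le C\sqrt{k\ell/n}+CT_j\sqrt{\ell/k}.\tag{A.11}$$

Let $f(t)=\min(t,t_0+1)$ and $\eta=C(\sqrt{k\ell/n}+\ell/\sqrt k)$, so that $\eta\to0$. Apply (A.11) separately to $T_j\le2(t_0+1)$ and $T_j>2(t_0+1)$. For a large enough constant in $\eta$, both $f(\hat T_j)$ and $f(\tilde T_j)$ are within $\eta$ of $f(T_j)$, for every $j$. The corresponding order statistics also differ by at most $\eta$.

An index selected by either score therefore has $T_j\ge T_{(p)}-2\eta$. An index rejected by either score has $f(T_j)\le T_{(p+1)}+2\eta<t_0+1$, and hence $T_j\le T_{(p+1)}+2\eta$. Thus, with probability tending to one,

$$S_-\subset\hat S\subset S_+,\qquad S_-\subset\tilde S\subset S_+ .$$

*Step 3: Conclusion.* The coefficient $\rho_S^2$ is nondecreasing in $S$. Lemma 4 and Markov's inequality give

$$|\rho^2_{\hat S}-\rho^2_{\tilde S}|=O_P(\eta\sqrt\ell)=O_P\big(\ell\sqrt{k/n}+\ell^{3/2}/\sqrt k\big).$$

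By (A.9), $\rho_S^2$ is bounded away from one, so the same bound holds for the odds. Consequently, by (3.2),

$$\frac k{\sqrt n}|\omega_{\hat S}-\omega_{\tilde S}|=O_P\Big(\frac{k^{3/2}\ell}{n}+\sqrt{\frac{k\ell^3}{n}}\Big)=o_P(1).$$

Together with (A.10), this proves the theorem. $\square$
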